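\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}

\title{Optimal Summary Size for Parallel Learning\\ of Markov Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many precomputed statistics a consistent, embarrassingly parallel estimator for a Markov random field needs. For Ising lattices of degree $d$, the least asymptotic variance attainable at the uniform distribution from $m$ arbitrary statistics of an edge's neighborhood is $\Theta(\max\{1,2^d/m^2\})$. The table of about $4^d$ counts used by the LAP algorithm can therefore be reduced to its fourth root, and no further, at bounded variance. For models with larger cliques the possible saving in the exponent tends to zero, so LAP is essentially optimal in general. The lower bounds use no complexity assumption.
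\end{abstract}

\section{Introduction}

Markov random fields (MRFs) describe a joint distribution through interactions on the cliques of a graph. They are standard tools in vision, spatial statistics, sensor networks and physics \citep{Wainwright:2008,Koller:2009}. Their parameters are hard to fit. The maximum likelihood (ML) estimate needs only one data average per parameter, but recovering the parameters from these averages is intractable in general \citep{Bresler:2014,Montanari:2015}.

\citet{Mizrahi:2014a} call an estimator \emph{data efficient} if it reads the data through statistics computed before optimization starts, and \emph{model efficient} if it avoids intractable expectations. Their LAP algorithm is both. It estimates each clique $q$ separately, by fitting an auxiliary MRF on the 1-neighborhood $A_q$. However, the variants for which they prove consistency need, on a lattice, a count for every configuration of $A_q\setminus q$. At degree $d$ this means $4^{d-1}$ counts for one edge parameter.

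Two ways to shrink this table are known. The conditional likelihood of a single vertex needs about $2^d$ counts \citep{Besag:1975,Liu:2012,Mizrahi:2014b,Massam:2015}. The canonical estimator of \citet{Abbeel:2006} needs only a constant number, but it uses just the samples with one fixed boundary configuration, and its variance is exponential in $d$.

Another approach is to accept some bias. Examples are the pairwise variant of LAP and the polynomial summaries of \citet{Huggins:2017}. Recently \citet{Jayakumar:2026} showed that moments of order $O(\gamma+\log(1/\epsilon))$ suffice to learn an Ising model of width $\gamma$ efficiently to accuracy $\epsilon$, and asked for lower bounds on the order. Their summary grows as the accuracy improves. These works leave open whether a small fixed summary, perhaps quite unlike moments or marginals, can give both consistency and bounded variance.

In this paper we show that it cannot for local estimators, and we find the exact trade-off in Ising models. We allow the summary to consist of the averages of any $m$ functions of the neighborhood, and we place no limit on computation. We work with graphs, such as large lattices of dimension at least three, on which marginalization creates a fully parametrized boundary clique.

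We prove that a consistent estimator must ignore, to first order, all but $O(m^2)$ of the configurations around each vertex. Its asymptotic variance is therefore at least $2^{d}/(8m^2)$ at the uniform distribution, where ML and LAP have variance $16$. The bound is attained up to an absolute constant (Corollary~\ref{cor:sharp}), and it persists for neighborhoods of any radius whose interior is a tree. We also give an estimator with $O(d\,2^{d/2})$ statistics and bounded variance on all models of bounded width.

This saving is special to small cliques. With cliques of size $t^2$, we show that subexponential variance can require $2^{(1-3/t)|A_q|}$ statistics, although the neighborhood contains only polynomially many parameters (Theorem~\ref{thm:cliques}). For general MRFs the exponent in the cost of LAP cannot be improved.

The closest earlier lower bounds are those of \citet{Dagan:2020}, who show that learning large-margin halfspaces, and minimizing certain convex losses, takes exponentially many non-adaptive statistical queries. Space lower bounds for approximating the logistic loss on worst-case data are also known \citep{Munteanu:2018,Dexter:2024}. Those results hold at finite accuracy on specially constructed inputs. Ours are asymptotic in the sample size, like the guarantee for LAP. They have sharp exponents and hold in a correctly specified model with arbitrarily weak interactions. Our key lemma builds on the rescaling idea that \citet{Forster:2002} used to bound sign-rank.

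\section{Model Specification and Learning Objectives}

Let $G$ be a finite graph on the vertex set $S$. Let $\C$ be a family of its cliques that contains every vertex and edge and is closed under taking nonempty subsets. For $x\in\{0,1\}^S$ and $\theta\in\R^{\C}$ we put
\[
p(x\,|\,\theta)=\frac1{Z(\theta)}\exp\Big(\sum_{c\in\C}\theta_c\phi_c(x)\Big),
\qquad \phi_c(x)=\prod_{j\in c}x_j .
\]
These are the potentials normalized with respect to zero that LAP uses. The model is an \emph{Ising model} if $\C$ contains only vertices and edges. The \emph{width} of $\theta$ is $\max_v\sum_{c\ni v}|\theta_c|$. We also write
\[
\rho(\theta)=\max_{v,x}\,p(x_v\,|\,x_{S\setminus v},\theta),
\]
so that $\rho(0)=1/2$. By the chain rule, a configuration of $k$ variables has probability at most $\rho^k$ given any set of other variables.

\subsection{Local Estimators}

Fix a clique $q\in\C$ and a vertex set $U\supseteq q$. Let $\partial U$ be the set of vertices outside $U$ with a neighbor in $U$. We call $A=U\cup\partial U$ the \emph{window}. The choice $U=q$ gives $A=A_q$.

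\begin{definition}
A \emph{summary of size $m$} is a map $T:\{0,1\}^A\to\R^m$ whose coordinates span a space $\spn T$ containing the constants. Write $\bar T$ for its average over $N$ independent samples. A \emph{smooth estimator}, consistent on an open set $\Theta\subseteq\R^\C$, is $g(\bar T)$, where $g$ is continuously differentiable near each $\E_\theta T$ and $g(\E_\theta T)=\theta_q$ for all $\theta\in\Theta$.
\end{definition}

Moments, marginal tables, hashed counts and random features are all summaries. Both $T$ and $g$ may depend on $G$ and $\Theta$. By the delta method, $\sqrt N(g(\bar T)-\theta_q)$ is asymptotically normal with variance
\[
V(\theta)=\Var_\theta\big(\nabla g(\E_\theta T)\cdot T\big),
\]
which is continuous in $\theta$. We treat estimators that are not smooth in Section~\ref{sec:reduction}.

Dense LAP, whose auxiliary MRF has a full clique on $\partial q$, is a smooth estimator. For maximal $q$ it has $V(0)=4^{|q|}$, as does ML. Indeed, $\theta_q$ is $2^{|q|}$ times the coefficient of $\prod_{j\in q}(2x_j-1)$ in the log-density, and such products are orthonormal at $\theta=0$.

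\subsection{Saturated Windows}
\label{sec:saturated}

On a tree, four counts suffice for each edge. A lower bound therefore needs an assumption on the graph outside the window. Ours says that the dense auxiliary MRF has no superfluous boundary parameters.

\begin{definition}
The set $U$ is \emph{saturated} if, for almost every $\theta$, the constants and the functions $y\mapsto\E_\theta[\phi_c\,|\,x_{\partial U}=y]$ with $c\cap U=\emptyset$ span all functions on $\{0,1\}^{\partial U}$.
\end{definition}

The following criterion uses the familiar device of one hidden unit per configuration \citep{LeRoux:2008}.

\begin{proposition}
\label{prop:minor}
Suppose $G-U$ contains disjoint connected sets $B_j\ni j$ for $j\in\partial U$ and $H_a$ for $a\in\{0,1\}^{\partial U}$, with an edge between every $B_j$ and every $H_a$. Then $U$ is saturated.
\end{proposition}

\begin{proof}
Pick $h_a\in H_a$. The determinant of the matrix $(\E_\theta[x_{h_a}\,|\,x_{\partial U}=y])_{a,y}$ is analytic in $\theta$, so it suffices to make it nonzero once. Use the spins $2x_v-1$. Put coupling $K'$ on a spanning tree of each set, coupling $K(2a_j-1)$ on one edge between $B_j$ and $H_a$, and field $-K(|\partial U|-1)$ at $h_a$. Set all other terms to zero.

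As $K'\to\infty$, each $B_j$ copies $y_j$ and each $H_a$ acts as one spin. The total field on that spin is $K$ if $y=a$, and at most $-K$ otherwise. Letting $K\to\infty$ afterwards, the matrix tends to the identity.
\end{proof}

\paragraph{Lattices} A box $U\subset\mathbb Z^D$ with $D\ge3$, and in particular an edge, is saturated in every sufficiently large box around it. To see this, let $B_j$ follow the outward normal from $j$. Far from $U$, spread the rays from each face apart by doubling their transverse coordinates, one coordinate at a time and outermost rays first. The rays then cross the surface of any large cube in the interiors of its facets, at points with pairwise $\ell_\infty$ distance at least two. Removing these points leaves the surface connected. Punctured surfaces of different radii serve as the sets $H_a$.

\paragraph{Attached paths} Any $U$ can be made saturated by adding vertices of degree at most three. Attach to each $j\in\partial U$ a path with one new vertex for each $a$. Add for each $a$ a path with one vertex for each $j$, and join the two vertices indexed by $(j,a)$. This creates no triangles and does not change the window.

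\paragraph{Arbitrary graphs} Dense LAP stays consistent whatever is attached to $\partial U$. For smooth estimators with this property, our variance bounds hold without saturation. One attaches the paths and evaluates the bound with the new parameters equal to zero, which changes neither $V$ nor $\rho$.

\section{Algorithm Description}

We first describe the estimators that attain our bounds. Consider an Ising model and an edge $q=\{u,v\}$, where $v$ has a set $\Gamma$ of $d$ neighbors. Put $w=(1,x_\Gamma)$ and $\beta^*=(\theta_v,(\theta_{vj})_{j\in\Gamma})$. The conditional odds of $x_v=1$ are $e^{\beta^*\cdot w}$.

Split $\Gamma$ into sets $I$ and $J$ of sizes $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$, and define the residual
\begin{equation}
\label{eq:residual}
R(x;\beta)=x_v\,e^{-\beta_I\cdot x_I}-(1-x_v)\,e^{\beta_0+\beta_J\cdot x_J}.
\end{equation}
Residuals of this form appear in doubly robust logistic regression \citep{Tan:2019}, and are related to interaction screening \citep{Vuffray:2016}. What matters here is that each term involves only half of the neighbors, as in meet-in-the-middle search \citep{Horowitz:1974}.

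Algorithm~\ref{alg:split} solves the resulting equations. They are linear in the precomputed averages, so evaluating them takes $O(m)$ operations and no further access to the data.

\begin{algorithm}[h]
\caption{Split estimator}
\label{alg:split}
\begin{algorithmic}
\STATE {\bfseries Input:} edge $\{u,v\}$, width bound $\gamma$, samples
\STATE Precompute the averages of $w_j\,x_v\,\ind[x_I=a]$ for all $a$ and $j\in\{0\}\cup J$
\STATE Precompute the averages of $w_j\,(1-x_v)\,\ind[x_J=b]$ for all $b$ and $j\in\{0\}\cup I$
\STATE Find $\beta$ with $\|\beta\|_1\le\gamma$ at which the average of $wR(x;\beta)$ vanishes
\STATE Return $\beta_u$, or $0$ if there is no unique such $\beta$
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:split}
The split estimator is smooth and consistent on Ising models of width less than $\gamma$. It has $m\le(d+2)2^{\lceil d/2\rceil}$ and $V(\theta)\le16e^{3\gamma}$, and $V(0)=16$.
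\end{proposition}

\begin{proof}
With $\ell=(\beta^*-\beta)\cdot w$ we have
\[
\E[R(x;\beta)\,|\,x_{S\setminus v}]=\frac{e^{\beta_0+\beta_J\cdot x_J}}{1+e^{\beta^*\cdot w}}\,(e^{\ell}-1).
\]
Thus $\beta^*$ solves the population equations. It is the only solution, since $(\beta^*-\beta)\cdot\E[wR]>0$ for $\beta\ne\beta^*$.

Put $a=\beta_I^*\cdot x_I$ and $b=\beta_0^*+\beta^*_J\cdot x_J$. The Jacobian at $\beta^*$ is $-H$, where
\[
H=\E\big[ww^T/(e^a+e^{-b})\big]\succeq\tfrac12e^{-\gamma}\,\E[ww^T]\succ0 .
\]
By compactness and the implicit function theorem, all averages near the population values give a unique root, which depends smoothly on them.

At $\beta^*$ we have $\E[R^2\,|\,x_{S\setminus v}]=e^{b-a}=(e^{-a}+e^b)/(e^a+e^{-b})$. Hence $\E[R^2ww^T]\preceq2e^\gamma H$, and the asymptotic covariance of the root satisfies
\[
H^{-1}\E[R^2ww^T]H^{-1}\preceq4e^{2\gamma}\,\E[ww^T]^{-1}.
\]
The $(u,u)$ entry of $\E[ww^T]^{-1}$ is at most $1/\E\Var(x_u\,|\,x_{S\setminus u})\le4e^\gamma$. At $\theta=0$ these bounds are equalities with $\gamma$ replaced by $0$.
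\end{proof}

\subsection{Construction of Smaller Summaries}

We can trade variance for size by discarding samples, as the canonical estimator does.

\begin{proposition}
\label{prop:thin}
For each $1\le n\le d$ there is a smooth estimator, consistent for all Ising parameters, with $m\le5\cdot2^{n/2}$ and $V(0)=16\cdot2^{d-n}$.
\end{proposition}

\begin{proof}
Partition $\Gamma$ into $I\ni u$, $J$ and $O$, with $|I|=\lceil n/2\rceil$ and $|J|=\lfloor n/2\rfloor$. Estimate $\beta_0$ by the empirical log-odds of $x_v$ given $x_\Gamma=0$. For $j\in(I\cup J)\setminus u$, estimate $\beta_0+\beta_j$ by the log-odds given that $j$ is the only neighbor equal to one. This takes $2n$ counts.

Substitute these estimates into \eqref{eq:residual}, and choose $\beta_u$ so that
\[
\Psi=\ind[x_O=0]\,(2x_u-1)\,R(x;\beta)
\]
has average zero. The population equation holds at the true parameters. It is affine in $e^{-\beta_u}$ with positive slope, so the estimator is smooth and consistent. The first term of $R$ needs one statistic for each $x_I$, and the second needs one for each $x_J$. Including the constant, $m\le2^{|I|}+2^{|J|}+2n+1\le5\cdot2^{n/2}$.

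At $\theta=0$ and $\beta=0$ we have $\E\,\partial\Psi/\partial\beta_j=0$ for all $j\ne u$, including $j=0$, because $2x_u-1$ is centered and independent of the other variables. The preliminary estimates therefore do not affect $V(0)$. Finally $\E\,\partial\Psi/\partial\beta_u=-2^{n-d}/4$ and $\E\Psi^2=2^{n-d}$, which gives $V(0)=16\cdot2^{d-n}$.
\end{proof}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Estimator & Statistics & $V(0)$\\
\hline
Dense LAP & $4^{d-1}+2d+1$ & $16$\\
Conditional likelihood at one vertex & $2^d+d+1$ & $16$\\
Canonical estimator at one vertex & $5$ & $8\cdot2^{d}$\\
Proposition~\ref{prop:split} & $\le(d+2)2^{\lceil d/2\rceil}$ & $16$\\
Proposition~\ref{prop:thin} & $\le5\cdot2^{n/2}$ & $16\cdot2^{d-n}$\\
Any smooth consistent estimator (Theorem~\ref{thm:main}) & $m$ & $\ge2^d/(8m^2)$\\
\hline
\end{tabular}
\caption{Summary size and asymptotic variance for a saturated edge of an Ising lattice of degree $d$.}
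\end{table}

\section{Theory}

The lower bounds have three steps. We first show that consistency forces $\spn T$ to contain a function with mean zero given the boundary. We then prove a lemma about quotients of low-dimensional families of functions. Finally we use the lemma to show that every such mean-zero function has small support.

\subsection{From Estimators to Conditional Identities}
\label{sec:reduction}

Call $f\in\spn T$ an \emph{influence function} at $\theta$ if
\[
\E_\theta f=0\qquad\text{and}\qquad \E_\theta[f\phi_c]=\ind[c=q]\quad\text{for all }c\in\C .
\]
Let $V_T(\theta)$ be the infimum of $\E_\theta f^2$ over such $f$, with $V_T=\infty$ if there is none. Standard arguments show that this quantity limits all estimators.

\begin{proposition}
\label{prop:reduction}
\emph{(a)} A smooth estimator consistent on $\Theta$ has $V\ge V_T$ on $\Theta$.

\emph{(b)} Suppose $T$ is integer valued, and let $\sigma^2\le V_T(\theta)$ be finite. There is $h\in\R^\C$ such that every sequence of estimators $\hat\theta_N=g_N(\bar T)$, smooth or not, satisfies
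\[
\liminf_{N\to\infty}\ \max_{\theta'\in\{\theta,\,\theta+h/\sqrt N\}}N\,\E_{\theta'}(\hat\theta_N-\theta'_q)^2\ge\sigma^2/8 .
\]
\end{proposition}

\begin{proof}
For (a), differentiate $g(\E_\theta T)=\theta_q$ with respect to each $\theta_c$. This shows that $\nabla g(\E_\theta T)\cdot(T-\E_\theta T)$ is an influence function.

For (b), write $p=p(\cdot\,|\,\theta)$ and $s_h=h\cdot(\phi-\E_\theta\phi)$. Let $\Pi$ be the orthogonal projection onto $\spn T$ in $L^2(p)$. Let $h^0$ minimize $\|\Pi s_h\|$ subject to $h_q=1$, with minimum $\eta$. If $\eta>0$, the optimality condition says that $\Pi s_{h^0}/\eta^2$ is an influence function, so $\sigma^2\le1/\eta^2$. Whether or not $\eta>0$, the vector $h=\sigma h^0$ has $h_q=\sigma$ and $\|\Pi s_h\|\le1$.

The vector $e=p\,(s_h-\Pi s_h)$ solves $\sum_xe(x)T(x)=0$. This system has integer coefficients, so it has integer solutions $e_N=\sqrt N e+O(1)$. Adding $e_N$ to a histogram changes neither its total nor $\bar T$.

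By Stirling's formula, $N$ samples from a distribution $p\,(1+s/\sqrt N+O(1/N))$ have histogram $\nu$ with probability
\[
(1+o(1))\,C_N\exp\Big(-\sum_x\frac{(\nu(x)-Np(x)-\sqrt Np(x)s(x))^2}{2Np(x)}\Big),
\]
uniformly for $\nu=Np+O(\sqrt N)$, where $C_N$ does not depend on $s$. Put $p_N=p\,(1+\Pi s_h/\sqrt N)$. The histogram under $\theta+h/\sqrt N$ is therefore within $o(1)$ in total variation of the histogram under $p_N$ shifted by $e_N$.

We have $N\,\mathrm{KL}(p_N\|p)\to\|\Pi s_h\|^2/2\le1/2$. By Pinsker's inequality, the laws of $\bar T$ under $\theta$ and $\theta+h/\sqrt N$ are at distance at most $1/2+o(1)$. The two squared errors of any estimate sum to at least $\sigma^2/(2N)$. Integrating against the minimum of the two laws proves (b).
\end{proof}

Some restriction on $T$ is needed in (b), since a single sum of real numbers held to infinite precision can encode the whole histogram.

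\begin{lemma}
\label{lem:conditional}
Let $U$ be saturated. For almost every $\theta$, every influence function $f$ satisfies
\[
\E_\theta[f\,|\,x_{\partial U}]=0\qquad\text{and}\qquad \E_\theta f^2\ge4/\Pr\nolimits_\theta(f\ne0).
\]
\end{lemma}

\begin{proof}
If $c\cap U=\emptyset$, then $f$ and $\phi_c$ are independent given $x_{\partial U}$. Hence
\[
0=\E[f\phi_c]=\E\big[\E[f\,|\,x_{\partial U}]\;\E[\phi_c\,|\,x_{\partial U}]\big].
\]
Together with $\E f=0$ and saturation, this gives the first claim. For the second, apply Cauchy--Schwarz to $1=\E[f(\phi_q-\frac12)]\le\frac12\E|f|$.
\end{proof}

\subsection{The Quotient Lemma}

For a single vertex $v$, the identity in Lemma~\ref{lem:conditional} reads $f(0,y)=-e^{\beta^*\cdot w}f(1,y)$. On the support of $f$, the odds are thus a quotient of two functions from fixed spaces of dimension at most $m$. We now limit such representations when $\beta^*$ is imaginary. The next subsection connects this case to real parameters.

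We use the following form of the noncommutative Khintchine inequality \citep{Buchholz:2001,Tropp:2016}.

\begin{theorem}
\label{thm:nck}
Let $H_1,\dots,H_n$ be Hermitian $r\times r$ matrices and let $\varepsilon_j$ be independent uniform signs. For every integer $t\ge1$,
\[
\E\tr\Big(\sum_j\varepsilon_jH_j\Big)^{2t}\le(2t-1)!!\;r\,\Big\|\sum_jH_j^2\Big\|^t .
\]
\end{theorem}

Say that a family of vectors is \emph{$2t$-independent} if every subfamily of at most $2t$ members is linearly independent. For an integer vector $\psi$ write $z^\psi=\prod_lz_l^{\psi_l}$.

\begin{lemma}
\label{lem:quotient}
Let $\psi_1,\dots,\psi_n\in\mathbb Z^k$ be $2t$-independent, and let $a_1,\dots,a_n\in\mathbb C^r$. Suppose that for almost every $z$ on the torus $|z_1|=\dots=|z_k|=1$ there are $\xi,\xi'\in\mathbb C^r$ with
\[
a_j^*\xi'=z^{\psi_j}\,a_j^*\xi\ne0\qquad\text{for all }j .
\]
Then $n\le4t\,r^{1+1/t}$.
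\end{lemma}

\begin{proof}
We first rescale the vectors so that none is too heavy. This is a regularized form of the normalization of \citet{Barthe:1998} and \citet{Forster:2002}. Fix $\lambda>r/n$ and an integer $K$. Minimize
\[
\log\det\Sigma-\lambda\sum_js_j,\qquad\text{where }\Sigma=I+\sum_je^{s_j}a_ja_j^*,
\]
over $s\in(-\infty,K]^n$. The minimum exists because $\log\det\Sigma\ge0$. At a minimizer put $b_j=e^{s_j/2}\Sigma^{-1/2}a_j$. The partial derivative in $s_j$ is $\|b_j\|^2-\lambda$. Thus $\|b_j\|^2\le\lambda$, with equality unless $s_j=K$. Also $\sum_jb_jb_j^*\preceq I$, so $\sum_j\|b_j\|^2\le r<\lambda n$. It follows that some $s_j$ equals $K$.

We next show that the matrix
\[
M_K(z)=\sum_jz^{\psi_j}\,b_jb_j^*
\]
is small for uniformly random $z$. Each term in the expansion of $\tr(M_KM_K^*)^t$ carries the monomial with exponent $\psi_{j_1}-\psi_{j_2}+\dots-\psi_{j_{2t}}$. By $2t$-independence, this exponent vanishes exactly when each index occurs equally often with both signs. The expected trace is therefore unchanged if we replace $z^{\psi_j}$ by $\varepsilon_j(\cos\tau_j+\mathrm i\sin\tau_j)$, with independent uniform signs and angles.

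Condition on the angles and apply Theorem~\ref{thm:nck} to the cosine and sine parts separately. In both cases $\sum_jH_j^2\preceq\sum_j\|b_j\|^2b_jb_j^*\preceq\lambda I$. The triangle inequality for the Schatten $2t$-norm, Minkowski's inequality and $(2t-1)!!\le t^t$ give
\begin{equation}
\label{eq:small}
\E\|M_K(z)\|^{2t}\le\E\tr(M_KM_K^*)^t\le r\,(4t\lambda)^t .
\end{equation}

Finally we show that the same matrix is large. Fix $z$, $\xi$ and $\xi'$ as in the hypothesis, and put $Q=\sum_je^{s_j}|a_j^*\xi|^2$. Then
\[
(\Sigma^{1/2}\xi')^*M_K(z)\,\Sigma^{1/2}\xi=Q,\qquad
\|\Sigma^{1/2}\xi\|^2=\|\xi\|^2+Q,\qquad
\|\Sigma^{1/2}\xi'\|^2=\|\xi'\|^2+Q .
\]
Since $Q\ge e^K\min_j|a_j^*\xi|^2\to\infty$, we get $\liminf_{K\to\infty}\|M_K(z)\|\ge1$. Fatou's lemma and \eqref{eq:small} give $1\le r(4t\lambda)^t$. Letting $\lambda$ decrease to $r/n$ completes the proof.
\end{proof}

\subsection{The Support Argument}

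Order $U$ as $v_1,\dots,v_L$ and put $P_i=\partial U\cup\{v_1,\dots,v_{i-1}\}$, so that $P_{L+1}=A$. Let $\C_i$ consist of the cliques in $\C$ whose last vertex in $U$ is $v_i$. These cliques lie in $P_i\cup\{v_i\}$. For a configuration $\omega$ of $P_i$ define
\[
\psi_i(\omega)=\big(\phi_{c\setminus v_i}(\omega)\big)_{c\in\C_i}.
\]
The coordinate $c=\{v_i\}$ is always one.

We reveal the vertices in order, and charge each one a share $r_i$ of the dimension of the summary. The shares add up to at most $m$, which is why our bounds do not deteriorate with the number of vertices in the window.

\begin{proposition}
\label{prop:support}
For every summary of size $m$ there are integers $r_i\ge0$ with $\sum_ir_i\le m$, and sets $X_i\subseteq\{0,1\}^{P_i}$, with the following properties.
\begin{enumerate}
\item[(a)] For almost every $\theta$, every $f\in\spn T$ with $\E_\theta[f\,|\,x_{\partial U}]=0$ vanishes outside
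\[
X=\{x: x_{P_i}\in X_i\text{ for some }i\}.
\]
\item[(b)] If $X'\subseteq X_i$ and $(\psi_i(\omega))_{\omega\in X'}$ is $2t$-independent, then $|X'|\le16t\,r_i^{1+1/t}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Treat $z_c=e^{\theta_c}$ as indeterminates, grouped into blocks $z_i=(z_c)_{c\in\C_i}$. Let $F_i=\R(z_{i+1},\dots,z_L)$ be the field of rational functions in the later blocks. Define vectors $T_i(\cdot)\in F_i^m$, indexed by configurations of $P_{i+1}$, by $T_L=T$ and
\begin{equation}
\label{eq:recursion}
T_{i-1}(\omega)=T_i(\omega,0)+z_i^{\psi_i(\omega)}\,T_i(\omega,1).
\end{equation}
At $z=e^\theta$, the vector $T_0(y)$ is a positive multiple of $\E_\theta[T\,|\,x_{\partial U}=y]$.

Let $\RR\subseteq F_0^m$ be the $F_0$-span of the vectors $T_0(y)$, and let $\RR_i=\RR\cap F_i^m$. Linear independence is preserved under field extension. The numbers
\[
r_i=\dim_{F_{i-1}}\RR_{i-1}-\dim_{F_i}\RR_i
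\]
are therefore nonnegative, and their sum is at most $m$. Put
\[
X_i=\{\omega: T_{i-1}(\omega)\in\RR\text{ and }T_i(\omega,1)\notin\RR\}.
\]

To prove (a), suppose that $T_{i-1}(\omega)\in\RR$ and $\omega\notin X_i$. Then $T_i(\omega,1)\in\RR$, and \eqref{eq:recursion} gives $T_i(\omega,0)\in\RR$. By induction, every $x\notin X$ has $T(x)\in\RR$. So $T(x)$ is a combination of the vectors $T_0(y)$ whose coefficients are rational functions of $z$. For almost every $\theta$, none of the finitely many denominators vanishes at $z=e^\theta$. A linear functional that annihilates every $\E_\theta[T\,|\,y]$ then annihilates $T(x)$.

To prove (b), choose a matrix $\pi$ over $F_i$ with kernel $\RR_i$. Over $F_{i-1}$ its kernel is the span of $\RR_i$, which lies in $\RR_{i-1}$. Hence $\mathcal E=\pi\RR_{i-1}$ has dimension $r_i$, and its preimage is $\RR_{i-1}$. For $s\in\{0,1\}$, let $Y_s$ be the matrix with rows $\pi T_i(\omega,s)$, $\omega\in X'$. These two matrices do not involve $z_i$. Put $\Delta=\operatorname{diag}(z_i^{\psi_i(\omega)})$. By the definition of $X_i$, every row of $Y_0+\Delta Y_1$ lies in $\mathcal E$, and no row of $Y_1$ does.

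Write $\Delta=\zeta\Delta'$, where $\zeta=z_{\{v_i\}}$ does not occur in $\Delta'$. Every minor of $Y_0+\zeta\Delta'Y_1$ of order $r_i+1$ vanishes. Its constant and top coefficients in $\zeta$ are the corresponding minors of $Y_0$ and $\Delta'Y_1$. Thus $Y_0$ and $Y_1$ both have rank at most $r_i$. If $r_i=0$, this forces $X'=\emptyset$. Otherwise, let $W$ be a matrix over $F_i$ with $2r_i$ columns whose span contains the columns of $Y_0$ and $Y_1$.

A vector space over an infinite field is not a finite union of proper subspaces. So there is a vector $h$ over $F_{i-1}$ that annihilates $\mathcal E$ but no row of $Y_1$. Write $Y_1h=W\xi$ and $-Y_0h=W\xi'$. Then
\[
(W\xi')_\omega=z_i^{\psi_i(\omega)}\,(W\xi)_\omega\ne0\qquad\text{for all }\omega\in X'.
\]

After clearing denominators, we may assume that $W$, $\xi$ and $\xi'$ have polynomial entries, with $W$ still free of $z_i$. Substitute real numbers for the later blocks so that no $(W\xi)_\omega$ becomes the zero polynomial in $z_i$. Now $W$ is a constant matrix, and the identity holds for all complex $z_i$. A nonzero polynomial is nonzero almost everywhere on the torus. Lemma~\ref{lem:quotient} therefore applies to the rows of $W$, and gives $|X'|\le4t(2r_i)^{1+1/t}\le16t\,r_i^{1+1/t}$.
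\end{proof}

Combining part (a) with Lemma~\ref{lem:conditional}, we see that for saturated $U$,
\begin{equation}
\label{eq:master}
V_T(\theta)\ge4/\Pr\nolimits_\theta(X)\qquad\text{for almost every }\theta .
\end{equation}

\subsection{The Trade-off Between Size and Variance}

Let $\delta(U)$ be the largest $\delta$ for which $U$ can be ordered so that every $v_i$ has at least $\delta$ neighbors in $P_i$.

If $U$ induces a forest and its vertices have degree at least $d$ in $G$, then removing leaves one at a time shows that $\delta(U)\ge d-1$. This covers the case where $U$ is an edge. For a box in $\mathbb Z^D$, where $d=2D$, the lexicographic order gives $\delta(U)\ge d/2$.

\begin{theorem}
\label{thm:main}
Let $U$ be saturated and let $T$ be any summary of size $m$. Then for almost every $\theta$,
\[
V_T(\theta)\ge\frac{1}{4\,m^2\,\rho(\theta)^{\delta(U)}} .
\]
The variance $V(\theta)$ of a smooth estimator consistent on $\Theta$ satisfies the same bound at every $\theta\in\Theta$.
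\end{theorem}

\begin{proof}
Use an order that attains $\delta=\delta(U)$, and choose a set $D_i\subseteq P_i$ of $\delta$ neighbors of $v_i$. Fix the variables in $P_i\setminus D_i$. As the variables in $D_i$ vary, the vectors $\psi_i(\omega)$ are distinct and share a coordinate equal to one, so they are $2$-independent.

By Proposition~\ref{prop:support}(b) with $t=1$, at most $16r_i^2$ of these configurations lie in $X_i$. Each has conditional probability at most $\rho^\delta$. Hence
\[
\Pr\nolimits_\theta(X)\le16\rho^\delta\sum_ir_i^2\le16\,m^2\rho^\delta ,
\]
and \eqref{eq:master} gives the first claim. The second follows from Proposition~\ref{prop:reduction}(a) and the continuity of $V$ and $\rho$.
\end{proof}

For integer-valued summaries, Proposition~\ref{prop:reduction}(b) extends the bound to the local risk of arbitrary estimators at almost every $\theta$, at the cost of a factor of eight.

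\begin{corollary}
\label{cor:sharp}
Consider an edge $q$ of an Ising model. Let $U\supseteq q$ be a saturated set that induces a forest, with all of its vertices of degree $d$ in $G$. Let $V^*(m)$ be the infimum of $V(0)$ over smooth estimators that are consistent near $0$ and use at most $m$ statistics of the window. For all $m\ge8$,
\[
\max\Big\{16,\ \frac{2^d}{8m^2}\Big\}\le V^*(m)\le\max\Big\{16,\ \frac{800\cdot2^d}{m^2}\Big\}.
\]
\end{corollary}

\begin{proof}
Every influence function has $\E[f\,(2x_u-1)(2x_v-1)]=4$, so $V(0)\ge16$. Theorem~\ref{thm:main} gives the other lower bound. For the upper bound, apply Proposition~\ref{prop:thin} with the largest $n\le d$ such that $25\cdot2^n\le m^2$. Either $n=d$ or $2^n>m^2/50$.
\end{proof}

In particular, variance bounded independently of $d$ on models of bounded width requires $\Omega(2^{d/2})$ statistics. By Proposition~\ref{prop:split}, $O(d\,2^{d/2})$ statistics suffice.

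\paragraph{Remark} On a lattice, pairwise LAP uses at most $2d^2$ statistics and has variance $16$ at $\theta=0$. For a saturated edge with $d\ge30$ this is below the bound of Theorem~\ref{thm:main}, so it cannot be consistent near $0$. Its limit is analytic in $\theta$, and it is therefore inconsistent for almost every $\theta$.

\subsection{Optimality of LAP for Larger Cliques}

With larger cliques the vectors $\psi_i(\omega)$ satisfy fewer linear relations, and we can use larger values of $t$.

\begin{theorem}
\label{thm:cliques}
For all integers $t\ge2$ and $k\ge1$ there is an MRF with cliques of size at most $t^2$, and a maximal clique $q$ with $|A_q|=t^2(k+1)$, with the following property. Every smooth estimator that is consistent near $0$ and uses $m$ statistics of $A_q$ satisfies
\[
m^{1+1/t}\;V(0)\ge\frac{2^{(t-1)^2k}}{t\,2^{t^2+1}} .
\]
In particular, if $t$ is fixed and $V(0)\le2^{o(k)}$, then $m\ge2^{(1-3/t)|A_q|}$ for all large $k$. Dense LAP has $m\le2^{|A_q|}$ and $V(0)=4^{t^2}$ for every $k$.
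\end{theorem}

\begin{proof}
Take the complete multipartite graph with $t^2$ parts of size $k+1$, and let $q$ contain one vertex from each part. Make $U=q$ saturated by attaching paths as in Section~\ref{sec:saturated}. Let $\C$ contain all cliques, and order $q$ arbitrarily.

Put $s=t^2-1$. Let $D_i$ consist of the $sk$ boundary vertices in the $s$ parts that do not contain $v_i$. Fix the variables in $P_i\setminus D_i$, and let $Y$ be the set of configurations in $X_i$ with these values. Choose a maximal subset $X'\subseteq Y$ in which any two configurations differ in at least $2t-1$ parts. Every element of $Y$ differs from some element of $X'$ in at most $2t-2$ parts, so
\[
|Y|\le2^{s+(2t-2)k}\,|X'| .
\]

We claim that $(\psi_i(\omega))_{\omega\in X'}$ is $2t$-independent. Take $\omega\in X'$ and at most $2t-1$ other elements. For each of these, choose a vertex $j$ at which it differs from $\omega$. The vertices can be chosen greedily from distinct parts. For each such $j$ take whichever of $x_j$ and $1-x_j$ equals one at $\omega$, and multiply these factors. The product equals one at $\omega$ and zero at the other elements. The chosen vertices form a clique with $v_i$, so the product is a linear combination of the coordinates of $\psi_i$. This proves the claim.

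Proposition~\ref{prop:support}(b) now bounds $|X'|$. Since $\sum_ir_i^{1+1/t}\le m^{1+1/t}$, we obtain
\[
\Pr\nolimits_\theta(X)\le16t\;2^{s+(2t-2)k}\,\rho^{sk}\,m^{1+1/t}.
\]
Apply \eqref{eq:master} and Proposition~\ref{prop:reduction}(a), and let $\theta\to0$ outside the exceptional null set. As $s-2t+2=(t-1)^2$, this gives the stated inequality. If $V(0)\le2^{o(k)}$, then
\[
\liminf_{k\to\infty}\frac{\log_2m}{|A_q|}\ge\frac{(t-1)^2}{t(t+1)}>1-\frac3t . \qedhere
\]
\end{proof}

\paragraph{Remark} The neighborhood in this example contains fewer than $(k+2)^{t^2}$ parameters of the original model. The exponential cost comes from requiring one summary, fixed in advance, to serve an open set of parameter values.

\section{Conclusion}

We have shown that consistency, locality and precomputation together force exponentially large summaries, unless the variance is exponentially large. For Ising models the optimal trade-off at the uniform distribution is $m^2V=\Theta(2^d)$ until the variance reaches that of ML. As the clique size grows, the table used by LAP becomes optimal in the exponent.

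The bounds concern a fixed summary as the sample size grows. They do not say how many samples are needed before they take effect. They do not apply to summaries that grow with the target accuracy, or to statistics chosen after a first pass over the data. A finite-sample form of Lemma~\ref{lem:quotient} would help to compare these regimes.

Two exponents remain open. On lattices with arbitrarily large windows, our results place the number of statistics needed for bounded variance between $\Omega(2^{d/4})$ and $O(d\,2^{d/2})$. We also do not know the optimal exponent for any fixed clique size greater than two.

\end{document}
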